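# How Small Can the First Basis Be? Sharp Limits for Fast Distribution to Real Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double-Basis estimator of Oliva, Neiswanger, Póczos, Schneider and Xing begins by replacing a set of $n$ points with $S$ averages. We determine how much accuracy any such step can preserve. In their model, with effective Sobolev smoothness $s$, the best risk attainable from $S$ averages of $O(\log n)$ bits each is, up to constant factors,
$$n^{-1}+S^{-(4s+1)}+(Sn^2)^{-2s/(2s+1)}$$
whenever $n^\eta\le S\le n^{4s-\eta}$ for a fixed $\eta>0$. The lower bound allows learned averaging functions, an arbitrary second stage and unlimited training data. It rests on a second-order information inequality for sums. The upper bound is attained by sketching the first basis at random. For $s>1/4$, the number of averages needed for risk $O(1/n)$ therefore has exact order $n^{\max\{1/(4s+1),\,1/(2s)-1\}}$, with a change of regime at $s=1/\sqrt8$.

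## 1 Introduction

Many data-sets consist of collections of points, such as the cells of a tissue sample or the galaxies of a cluster. A standard way to learn from them at scale is to apply a list of functions to each point, average the results, and discard the points. This paper asks how long the list must be.

We work in the distribution to real regression (DRR) model of Oliva et al. [1]. Distributions $P_0,\dots,P_N$ are drawn independently from a measure $\Phi$ on a Sobolev class $\mathcal I$. Each is observed through a set $\mathcal X_i$ of $n$ i.i.d. points. Given the responses
$$Y_i=f(P_i)+\epsilon_i,\qquad i=1,\dots,N,$$
one must predict $f(P_0)$ from $\mathcal X_0$ under squared loss.

The Double-Basis estimator [1] averages $S$ orthonormal basis functions over each set, then regresses on $D$ random cosine features of the averages. Let $s$ be the effective smoothness, which is $\gamma/l$ for $\gamma$ derivatives in dimension $l$. The analysis in [1] takes $S\asymp n^{1/(2s+1)}$ and bounds the risk by $O(n^{-s/(2s+1)}+n\log n\log N/N)$.

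To see how far this design can be improved, we let both stages be arbitrary. Fix $b\ge3$. A **pooled predictor of size $S$** is a map
$$\hat f(\mathcal X)=h(T),\qquad T=\sum_{X\in\mathcal X}\phi(X),\tag{1}$$
where $\phi:[0,1]^l\to\mathbb Z^S$ is measurable with entries bounded by $n^b$, and $h$ is any function. Some limit on precision is necessary, since one unbounded integer can store a whole histogram. The definition also covers real-valued $\phi$ when $\|\phi\|_\infty$ and the Lipschitz constant of $h$ are polynomial in $n$. For a suitable $b$, rounding then changes the prediction by at most $1/n$.

We prove that the optimal risk of pooled predictors has order
$$r(n,S)=n^{-1}+S^{-(4s+1)}+(Sn^2)^{-2s/(2s+1)}.\tag{2}$$
The first term is the parametric floor. The second is the cost of compressing the density, and is smaller by a factor $S$ than the squared bias of truncating a series. The third arises because compression mixes the sampling noise of many coefficients into each average. There are three consequences.

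* The term $n^{-s/(2s+1)}$ guaranteed in [1] can be reached with order $n^{s/((2s+1)(4s+1))}$ averages, and no fewer. For $s=1$ this is $n^{1/15}$ in place of $n^{1/3}$.
* Risk $O(1/n)$ takes order $n^{1/(4s+1)}$ averages when $s\ge1/\sqrt8$, and order $n^{1/(2s)-1}$ when $1/4<s\le1/\sqrt8$.
* These limits come from pooling, and cannot be deduced from memory alone. For $s>1/2$, our hard mapping can be evaluated with risk $O(1/n)$ in one pass with $O(\log n)$ bits of working memory.

## 2 Related Work

Rates for DRR were obtained for a smoothing estimator in [2] and for kernel ridge regression in [3, 4]. Finite-dimensional embeddings in the spirit of [1] were developed in [5]. Recently, [6] gave sufficient numbers of averaged random features for a linear outer kernel. We know of no earlier matching bounds in the number of averages and the set size.

Predictors of the form (1) are now called Deep Sets [7]. The dimension lower bounds in [8, 9] concern universality on worst-case sets, while [10] studies asymptotic efficiency in parametric models.

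Our hard mapping is a function of $\int p^2$. Without compression, this functional can be estimated with risk $O(1/n)$ when $s>1/4$ [11, 12]. Its discrete analogue is the second frequency moment of a stream, and our upper bound applies the sketch of Alon, Matias and Szegedy [13] scale by scale. Braverman and Zamir [14] proved that sketch optimal on worst-case streams by adding information costs over many scales. The second term of (2) is a counterpart of their bound, and we also sum over scales. Their bound does not carry over to i.i.d. points from a smooth density, as Proposition 4.7 shows. Other separations between streaming and linear sketching appear in [15].

For i.i.d. data, the closest work is that of Diakonikolas, Gouleakis, Kane and Rao [16]. They show that testing uniformity on $k$ symbols at distance $\varepsilon$ with $M$ bits of memory requires $nM\gtrsim k/\varepsilon^2$. With $\varepsilon=k^{-s}$ this corresponds to a risk of $(nM)^{-4s/(2s+1)}$, polynomially below our third term $(n\sqrt S)^{-4s/(2s+1)}$. Their stronger bound needs $M\gg\varepsilon^{-4}$, which is outside our range. Their hashing tester for closeness has the same square-root dependence on memory as our upper bound.

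Fisher information under bit constraints is studied in [17]. Our inequality combines three known devices: the maximal correlation of partial sums [18], the entropy increments of a random walk [19], and the splitting of a second derivative between two factors of a convolution [20].

## 3 Sketched Double-Basis Estimator

Let $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos 2\pi jx$ and $\varphi_{-j}(x)=\sqrt2\sin2\pi jx$ for $j\ge1$. Let $\{\varphi_\alpha\}_{\alpha\in\mathbb Z^l}$ be the tensor product basis, and write $a_\alpha(P)=\int\varphi_\alpha\,dP$. Following [1], the inputs are the distributions on $[0,1]^l$ in
$$\mathcal I=\Big\{P:\sum_\alpha\kappa_\alpha^2a_\alpha(P)^2<A,\ \|p\|_2^2\le A\Big\},\qquad \kappa_\alpha^2=\sum_{i=1}^l(\nu_i|\alpha_i|)^{2\gamma_i},$$
where $p$ is the density of $P$. The effective smoothness is $s=(\sum_i1/\gamma_i)^{-1}$.

For $u\ge1$ let $M(u)=\{\alpha:\kappa_\alpha\le u^s\}$. Its members satisfy $|\alpha_i|\le u^{s/\gamma_i}/\nu_i$. Hence, for a constant $C_0\ge1$ and all $P\in\mathcal I$,
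$$|M(u)|\le C_0u,\qquad\sum_{\alpha\notin M(u)}a_\alpha(P)^2\le Au^{-2s},\qquad\sum_{\alpha\in M(u)}\varphi_\alpha(x)^2\equiv|M(u)|.\tag{3}$$
The last identity holds because $M(u)$ is invariant under changing the sign of any coordinate.

**First basis.** Suppose $n^\eta\le S\le n$, and put
$$u_*=(Sn^2)^{1/(4s+2)},\qquad u_i=2^iS/(2C_0).$$
The third term of (2) equals $u_*^{-4s}=u_*^2/(Sn^2)$. Let $L\ge0$ be the least index with $u_L\ge u_*$. Divide $M=M(u_L)$ into $J_0=M(u_0)$ and the shells $J_i=M(u_i)\setminus M(u_{i-1})$ for $1\le i\le L$. Give shell $i$ the budget
$$S_i=\big\lceil c_0S\,(2^{-2si}+2^{i-L})\big\rceil .$$
The first summand serves the low shells, where the signal is largest. The second serves the high shells, where the noise is largest. Since $L=O(\log n)$, a small constant $c_0$ gives $|J_0|+\sum_iS_i\le S$ for large $n$.

Let $\Pi$ be block diagonal. On $J_0$ it is the identity. On $J_i$ it is an $S_i\times|J_i|$ matrix of independent uniform signs divided by $\sqrt{S_i}$. With $\vec\varphi=(\varphi_\alpha)_{\alpha\in M}$, let $\phi(x)$ be $n\Pi\vec\varphi(x)$ rounded to the nearest integer vector. A set is summarized by
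$$y(\mathcal X)=n^{-2}\sum_{X\in\mathcal X}\phi(X).$$

**Second basis.** This is unchanged from [1]. Let $z(y)=\sqrt{2/D}\,(\cos(\omega_j^Ty+\vartheta_j))_{j\le D}$, with independent $\omega_j\sim\mathcal N(0,\sigma^{-2}I)$ and $\vartheta_j\sim\mathrm{Unif}[0,2\pi]$. Let $\hat\psi$ be a least squares fit of the $Y_i$ on the $z(y(\mathcal X_i))$. The prediction $\hat f(\mathcal X_0)$ is $\hat\psi^Tz(y(\mathcal X_0))$ truncated to $[-B,B]$.

### 3.1 Evaluation Cost

A prediction takes $n$ evaluations of $\phi$ and $O(DS)$ further operations, independently of $N$. Under assumption A.3 below, $|M|=O(n)$. The entries of $\phi$ are then $O(n^2)$, so $\hat f$ is a pooled predictor of size $S$. Each coordinate of $\phi$ combines many basis functions, and our optimality claims concern the size of the summary, not the time needed to evaluate $\phi$.

## 4 Theory

### 4.1 Assumptions

**A.1** *Inputs.* $\Phi$ is any probability measure on $\mathcal I$, and $A>1$.

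**A.2** *Mapping.* As in [1], $f$ belongs to the class $\mathcal F(\sigma,B)$ of mappings
$$f(P)=\sum_i\theta_iK_\sigma(\|g_i-p\|_2),\qquad G_i\in\mathcal I,\quad\|\theta\|_1\le B,$$
where $K_\sigma(t)=e^{-t^2/2\sigma^2}$. The $\epsilon_i$ are i.i.d., centered and independent of the inputs, with variance at most $\sigma_\epsilon^2$.

**A.3** *Sizes.* For a fixed $\eta>0$ we have $n^\eta\le S\le n^{4s-\eta}$, and $n$ is sufficiently large.

Constants $c,C$ may depend on $l,\nu,\gamma,A,\sigma,B,\sigma_\epsilon,b$ and $\eta$. Assumption A.3 gives
$$u_*\le n^{1-\eta/(4s+2)}.\tag{4}$$
It permits $S>n$ only when $s>1/4$. In that case $r(n,n)\asymp1/n$, and we run the estimator with $n$ in place of $S$.

We use two bounds of Hoeffding [21]. A U-statistic $U$ of $m$ i.i.d. variables, with symmetric kernel $g$ of order $t$, satisfies
$$\operatorname{Var}U\le\frac tm\operatorname{Var}g.\tag{5}$$
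For $t=2$ it also satisfies
$$\operatorname{Var}U\le\frac4m\operatorname{Var}\,\mathbb E[g\mid X_1]+\frac{2}{m(m-1)}\operatorname{Var}g.\tag{6}$$

### 4.2 Convergence Rate

**Theorem 4.1.** *Under A.1–A.3, for $D\ge1$ and $N\ge2$, the estimator of Section 3 satisfies*
$$\mathbb E\big(\hat f(\mathcal X_0)-f(P_0)\big)^2\le C\Big(r(n,S)+\frac1D+\frac{D\log N}N\Big).$$

**Theorem 4.2.** *Let $f_0(P)=BK_\sigma(\|p-1\|_2)$, which belongs to $\mathcal F(\sigma,B)$. If $A>1$ and A.3 holds, there is a measure $\Phi$ on $\mathcal I$ for which every pooled predictor of size $S$ satisfies*
$$\mathbb E\big(\hat f(\mathcal X_0)-f_0(P_0)\big)^2\ge c\,r(n,S).$$

The measure $\Phi$ does not depend on $\phi$ or $h$. By conditioning, Theorem 4.2 therefore covers randomized predictors and predictors trained on any amount of data.

**Corollary 4.3.** *Let $R(n,S)=\sup_{f,\Phi}\inf_{\phi,h}\mathbb E(h(T)-f(P_0))^2$. Under A.1–A.3, $R(n,S)\asymp r(n,S)$. If $s>1/4$, this holds for every $S\ge n^\eta$.*

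The first claim follows from the theorems by letting $N\to\infty$ and then $D\to\infty$. For the second, decrease $\eta$ until $S=n$ satisfies A.3. Then use that $R$ is nonincreasing in $S$, and that the bound $c/n$ proved below holds for all predictors.

We first prove Theorem 4.1. The sketch preserves squared distances up to a known additive constant, and the Gaussian kernel turns this constant into a factor that the regression weights absorb. Write $\vec a(G)=(a_\alpha(G))_{\alpha\in M}$ and $\hat a=n^{-1}\sum_j\vec\varphi(X_j)$, where the $X_j$ are i.i.d. from $P$.

**Lemma 4.4.** *For all $P,G\in\mathcal I$,*
$$\mathbb E\Big(\|\Pi(\hat a-\vec a(G))\|^2-\frac{|M|}n-\|p-g\|_2^2\Big)^2\le C\,r(n,S).$$

*Proof.* Let $\delta=\hat a-\vec a(G)$, with blocks $\delta_i$. Given the sample, $\|\Pi\delta\|^2$ has mean $\|\delta\|^2$ and variance at most $\sum_{i=1}^L2\|\delta_i\|^4/S_i$.

For $i\ge1$, (3) gives $\|\mathbb E\delta_i\|\le Cu_i^{-s}$. Also, $\delta_i-\mathbb E\delta_i$ is an average of $n$ independent centered vectors of norm at most $2|J_i|^{1/2}$. Expanding the fourth power gives $\mathbb E\|\delta_i\|^4\le C(u_i^{-4s}+u_i^2/n^2)$. If $L\ge1$ then $u_L\le2u_*$, so
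$$\mathbb E\big(\|\Pi\delta\|^2-\|\delta\|^2\big)^2\le C\sum_{i=1}^L\Big(\frac{S^{-4s}2^{-4si}}{S\,2^{-2si}}+\frac{u_*^2\,4^{i-L}}{n^2S\,2^{i-L}}\Big)\le C\,r(n,S).$$
It remains to use the bound without sketching,
$$\mathbb E\big(\|\delta\|^2-|M|/n-\|p-g\|_2^2\big)^2\le C(n^{-1}+u_*^{-4s}),\tag{7}$$
which is proved in the Appendix. ∎

*Proof of Theorem 4.1.* Let $\lambda=\exp(|M|/(2n\sigma^2))\le C$ and $y=y(\mathcal X_0)$. Rounding gives $\|y-\Pi\hat a\|\le\sqrt S/n\le n^{-1/2}$. Both $K_\sigma(t)$ and $K_\sigma(\sqrt t)$ are Lipschitz on $[0,\infty)$. Lemma 4.4 therefore gives, for each $G\in\mathcal I$,
$$\mathbb E\big(\lambda K_\sigma(\|y-\Pi\vec a(G)\|)-K_\sigma(\|p_0-g\|_2)\big)^2\le C\,r(n,S).$$
For fixed $y$ and $y'$, the product $z(y)^Tz(y')$ has mean $K_\sigma(\|y-y'\|)$ and variance at most $4/D$ [22]. Set $\psi=\lambda\sum_i\theta_iz(\Pi\vec a(G_i))$. By Minkowski's inequality,
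$$\mathbb E\big(\psi^Tz(y)-f(P_0)\big)^2\le C\big(r(n,S)+1/D\big).\tag{8}$$

Now condition on $\Pi$ and $z$, and let $\mu(y)=\mathbb E[f(P_0)\mid y]$. This regression function is bounded by $B$, and the response has conditional variance at most $B^2+\sigma_\epsilon^2$. Under these two conditions, Theorem 11.3 of [23] bounds the error of truncated least squares by
$$\mathbb E(\hat f-\mu)^2\le8\inf_{\psi'}\mathbb E(\psi'^Tz(y)-\mu)^2+CD\log N/N.$$
Every function $h$ of $y$ satisfies $\mathbb E(h-f)^2=\mathbb E(h-\mu)^2+\mathbb E(\mu-f)^2$. So the same inequality holds with $f(P_0)$ in place of $\mu$ on both sides. Average over $\Pi$ and $z$, and apply (8). ∎

### 4.3 Lower Bound

A pooled predictor is both a symmetric function of the points and a function of two half-sums. By symmetry, the Laplacian of its mean with respect to the density involves just two points, which we place in different halves. Each half-sum carries little information about any one point. The mean of the predictor is thus nearly harmonic, and cannot track a squared norm.

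We begin with the information in a sum. Below, $H$ denotes entropy and $I$ mutual information.

**Lemma 4.5.** *Fix $\zeta\in(0,1)$, and let $k\le m^{1-\zeta}$ with $m$ large. Let $(Z_i,W_i)$ be i.i.d., where $W_i$ lies in a countable abelian group and $Z_i\in\{1,\dots,k\}$ has probabilities $w_j\ge1/(2k)$. Put $T_t=W_1+\dots+W_t$ and*
$$\chi_t=\sum_{j=1}^k\frac{\operatorname{Var}\,\mathbb P(Z_1=j\mid T_t)}{w_j}.$$
*Then $m\chi_m\le C_\zeta\,(H(T_m)+1)/\log m$.*

*Proof.* We may assume $H(T_m)<\infty$. Fix $t\le m$ and let $g=\mathbb P(Z_1=j\mid T_t)$, a symmetric function of $W_1,\dots,W_t$. Let $U$ be its average over all $t$-subsets of $W_1,\dots,W_m$. Since $Z_1\to T_t\to T_m$ is a Markov chain, exchangeability gives
$$\mathbb P(Z_1=j\mid T_m)=\mathbb E[g\mid T_m]=\mathbb E[U\mid T_m].$$
By (5), it follows that
$$m\chi_m\le t\chi_t.\tag{9}$$

Next let $\rho_j=\mathbb P(Z_1=j\mid T_t)/w_j$. For every $\rho\ge0$ and integer $d\ge1$,
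$$(\rho-1)^2\le4(\rho\log\rho-\rho+1)+(\rho-1)^{2d}.$$
Indeed, the first term suffices for $\rho\le2$ and the second for $\rho\ge2$. Taking expectations and summing against $w_j$ gives
$$\chi_t\le4I(Z_1;T_t)+\max_j\mathbb E(\rho_j-1)^{2d}.$$
By exchangeability, $\rho_j=\mathbb E[\hat w_j/w_j\mid T_t]$, where $\hat w_j$ is the frequency of $j$ among $Z_1,\dots,Z_t$. For $t\ge k$, the inequalities of Jensen and Rosenthal bound the last term by $C_d(k/t)^d$. With $d=\lceil2/\zeta\rceil$ and $t\ge m^{1-\zeta/2}$, this is at most $C_\zeta/m$.

Finally, translation in a group preserves entropy, so
$$I(Z_1;T_t)\le I(Z_1,W_1;T_t)=H(T_t)-H(T_{t-1}).$$
Combining these bounds with (9), for $m^{1-\zeta/2}\le t\le m$ we have
$$\frac{m\chi_m}t\le4\big(H(T_t)-H(T_{t-1})\big)+\frac{C_\zeta}m.$$
Sum over these $t$. The entropies telescope, and $\sum1/t\ge c_\zeta\log m$. ∎

The factor $1/\log m$ will cancel the $\log n$ bits in each coordinate of $T$. This is why (2) has no logarithms.

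We now define the hard densities. Given $u\ge1$, cut axis $i$ into $k_i=\lceil u^{s/\gamma_i}\rceil$ equal parts. This gives $k=\prod_ik_i\in[u,2^lu]$ cells. Fix a nonzero smooth function $\beta$ with compact support in $(0,1)^l$ and $0\le\beta\le1$. Let $\beta_j$ be its copy on cell $j$, rescaled in the argument only. On the subspace $\mathcal V=\{x\in\mathbb R^k:\sum_jx_j=0\}$, define
$$p_x=1+\sum_jx_j\beta_j,\qquad Q(x)=\|x\|^2/k.$$
Then $\|p_x-1\|_2^2=\|\beta\|_2^2\,Q(x)$. The Appendix shows that, for a constant $c_1\in(0,1]$,
$$\min_jx_j\ge-1\ \text{ and }\ Q(x)\le c_1k^{-2s}\quad\Longrightarrow\quad p_x\in\mathcal I.\tag{10}$$
The functions $q_j=1-\sum_i\beta_i+k\beta_j$ are probability densities, and $p_x=\sum_jw_jq_j$ with $w_j=(1+x_j)/k$.

For $x\in\mathcal V$ with $\|x\|_\infty\le1/2$, draw *seeds* $Z_1,\dots,Z_m$ i.i.d. from $w$. Each of the $n$ points has a parent $i\le m$ and is drawn independently from $q_{Z_i}$. We assign parents in one of two ways.

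* **Experiment I.** Here $m=n$, and point $i$ has parent $i$. Given $x$, the points are i.i.d. from $p_x$.
* **Experiment II.** The parents are independent and uniform. Given the seeds, the points are i.i.d. from $p_{\hat x}$, where $\hat x_j=k\hat w_j-1$ and $\hat w$ is the empirical distribution of the seeds.

The first experiment yields the third term of (2), and the second yields the second term. One inequality covers both.

**Lemma 4.6.** *Fix $\zeta\in(0,1)$. Suppose $k\le m^{1-\zeta}$, $m\ge n^\zeta$ and $n$ is large. Let $T$ be as in (1), and let $\Delta$ be the Laplacian on $\mathcal V$. In either experiment, for every $h$ and every $x\in\mathcal V$ with $\|x\|_\infty\le1/2$,*
$$\big|\Delta\,\mathbb E_xh(T)\big|\le C_{\zeta,b}\,\frac{m\sqrt S}{k}\,\big(\mathbb E_xh(T)^2\big)^{1/2}.$$

*Proof.* Let $e_j^\circ$ be the projection of the $j$th unit vector onto $\mathcal V$. The score of a seed is $\xi(j)=\nabla w_j/w_j=e_j^\circ/(kw_j)$. It has mean zero, and for $y\in\mathcal V$,
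$$\mathbb E\langle y,\xi(Z_1)\rangle^2=\sum_j\frac{y_j^2}{k^2w_j}\le\frac{2\|y\|^2}k.\tag{11}$$
The likelihood of the seeds is $\prod_iw_{Z_i}$, and each factor is affine in $x$. The law of $T$ given the seeds is symmetric in them and does not involve $x$. Hence
$$\Delta\,\mathbb E_xh(T)=m(m-1)\,\mathbb E\big[h(T)\langle\xi(Z_1),\xi(Z_m)\rangle\big].\tag{12}$$

Split the seeds into the first $m'=\lceil m/2\rceil$ and the last $m''=m-m'$. Write $T=T'+T''$ according to the parents of the points, and let $n'$ count the points whose parent is in the first half. The count $n'$ is independent of the seeds. Given $n'$, the pairs $(Z_1,T')$ and $(Z_m,T'')$ are independent. So the expectation in (12) equals $\mathbb E[h(T)\langle\xi',\xi''\rangle]$, where
$$\xi'=\mathbb E[\xi(Z_1)\mid T',n'],\qquad\xi''=\mathbb E[\xi(Z_m)\mid T'',n'].$$
By exchangeability, $\xi''$ is also the conditional mean of $\frac1{m''}\sum_{i>m'}\xi(Z_i)$. Jensen's inequality and (11) give $\mathbb E[\langle y,\xi''\rangle^2\mid n']\le2\|y\|^2/(km'')$. By conditional independence,
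$$\mathbb E\langle\xi',\xi''\rangle^2\le\frac2{km''}\,\mathbb E\|\xi'\|^2.\tag{13}$$
Let $\pi_j=\mathbb P(Z_1=j\mid T',n')$. The vector $\xi'$ is the projection onto $\mathcal V$ of the vector with entries $(\pi_j-w_j)/(kw_j)$. Thus
$$\mathbb E\|\xi'\|^2\le\frac{2\chi}k,\qquad\text{where }\ \chi=\mathbb E\sum_j\frac{(\pi_j-w_j)^2}{w_j}.\tag{14}$$

We claim that $\chi\le CS/m$. In Experiment I, apply Lemma 4.5 to the first $m'$ seeds, with $W_i=\phi(X_i)$ and with $\zeta/2$ in place of $\zeta$. The claim follows because $H(T')\le S\log(2n^{b+1}+1)$ and $\log m'\ge c\log n$.

In Experiment II, $n'$ is $\mathrm{Bin}(n,a)$ with $a=m'/m\le2/3$. By Stirling's formula, for $0\le j\le n$,
$$\frac{\mathbb P(\mathrm{Bin}(n,a)=j)}{\mathbb P(\mathrm{Poi}(na)=j)}=\frac{\mathbb P(\mathrm{Poi}(n(1-a))=n-j)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C.$$
So $\chi$ is at most $C$ times its value when $n'$ is instead $\mathrm{Poi}(na)$, with the same rule for generating points given $n'$. In that version the first $m'$ seeds have independent $\mathrm{Poi}(n/m)$ numbers of children. Let $W_i\in\mathbb Z^{1+S}$ record the number of children of seed $i$ and the sum of $\phi$ over them. The pairs $(Z_i,W_i)$ are i.i.d., and $\sum_{i\le m'}W_i=(n',T')$. Moreover,
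$$H(n',T')\le H(n')+S\,\mathbb E\log(2n'n^b+1)\le CS\log n.$$
Lemma 4.5 again gives the claim.

Now (13) and (14) give $\mathbb E\langle\xi',\xi''\rangle^2\le CS/(km)^2$. Apply the Cauchy–Schwarz inequality in (12). ∎

*Proof of Theorem 4.2.* We construct one measure for each term of (2), and use the one belonging to the largest term.

*Two indistinguishable priors.* Set $\zeta=\min\{\eta/(8s+4),\,2s/(2s+1)\}$. Consider either experiment, with $k$ and $m$ satisfying the hypotheses of Lemma 4.6 and $k\to\infty$ as $n\to\infty$. Put
$$v=\frac{c_2k}{m\sqrt S},$$
where $c_2\le1/2$ is a small constant. Let $(x_t)$ be standard Brownian motion in $\mathcal V$, started at $0$. Let $\tau$ be the smaller of $v$ and the first time at which $\|x_t\|_\infty=1/2$.

For $0\le h\le1$, the function $F(x)=\mathbb E_xh(T)$ is a polynomial. Dynkin's formula and Lemma 4.6 give
$$|\mathbb EF(x_\tau)-F(0)|=\Big|\frac12\,\mathbb E\int_0^\tau\Delta F(x_t)\,dt\Big|\le C_{\zeta,b}\,c_2\le\frac14.$$
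Let $\iota$ be an independent fair bit, and set $x=\iota x_\tau$. By the last display, every test of $\iota$ based on $T$ errs with probability at least $3/8$.

The value of $Q(x)$, however, reveals $\iota$. Since $v\le k^{-\zeta}$, we have $\mathbb P(\tau<v)\le2ke^{-1/(8v)}\to0$. Also, $kQ(x_v)/v$ is chi-squared with $k-1$ degrees of freedom. Therefore
$$Q(x)/v-\iota\to0\quad\text{in probability.}\tag{15}$$

*From testing to risk.* In Experiment I, set $P=p_x$ and $\Theta=Q(x)$. In Experiment II, set $P=p_{\hat x}$ and $\Theta=Q(\hat x)-(k-1)/m$. Let $\mathcal E=\{|\Theta-\iota v|\le v/4\}$. We will choose $k$ and $m$ so that
$$\mathbb P(\mathcal E)\ge0.99,\qquad\text{and on $\mathcal E$ the density $P$ meets the conditions in (10).}\tag{16}$$
Let $\Phi$ be the law of $P$ given $\mathcal E$. It does not involve $\phi$ or $h$. The event $\mathcal E$ depends only on $(\iota,x)$ in Experiment I, and on these and the seeds in Experiment II. So given $\mathcal E$ and $P$, the points are still i.i.d. from $P$.

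For any estimate $\hat\Theta(T)$, consider the test $\mathbf 1\{\hat\Theta>v/2\}$. With probability at least $3/8-0.01>1/3$, this test errs and $\mathcal E$ holds. In that case $|\hat\Theta-\Theta|\ge v/4$, so
$$\mathbb E[(\hat\Theta-\Theta)^2\mid\mathcal E]\ge v^2/48.$$
Now $f_0(P)=B\exp(-\|\beta\|_2^2Q/2\sigma^2)$, and this function of $Q\in[0,1]$ has a Lipschitz inverse. Clipping a prediction to its range and inverting gives an estimate of $\Theta$. Hence (16) implies that every pooled predictor has risk at least $cv^2$ under $\Phi$.

*The third term.* Use Experiment I with $k\in[u_*,2^lu_*]$. By (4), Lemma 4.6 applies. Since $n\sqrt S=u_*^{2s+1}$, we have $v=c_2k/u_*^{2s+1}$. For small enough $c_2$ this gives $5v/4\le c_1k^{-2s}$, so (16) follows from (15). The risk is at least
$$cv^2\asymp u_*^{-4s}=(Sn^2)^{-2s/(2s+1)}.$$

*The second term.* Use Experiment II with $k\in[C_3S,2^lC_3S]$ and $m=\lceil2k^{1+2s}/c_1\rceil$, where $C_3\ge1$ is chosen below. Then $k\le m^{1/(2s+1)}$ and $m\ge S\ge n^\eta$, so Lemma 4.6 applies.

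Expanding $Q(\hat x)$ shows that $\Theta=(1-1/m)U$, where $U$ is the U-statistic of the seeds with kernel $k\mathbf 1\{z=z'\}-1$. Given $z=j$, the kernel has mean $x_j$. So $\mathbb E_xU=Q(x)$, and when $Q(x)\le2v$, (6) gives
$$\operatorname{Var}_xU\le C\Big(\frac vm+\frac k{m^2}\Big)=Cv^2\Big(\frac{\sqrt S}{c_2k}+\frac S{c_2^2k}\Big).$$
For a large constant $C_3$, Chebyshev's inequality and (15) give $\mathbb P(\mathcal E)\ge0.99$. We always have $\hat x_j\ge-1$, and on $\mathcal E$,
$$Q(\hat x)\le\frac km+\frac{5v}4\le\frac{2k}m\le c_1k^{-2s}.$$
Thus (16) holds, and the risk is at least $cv^2\asymp k^{-4s}/S\asymp S^{-(4s+1)}$.

*The first term.* Fix $\alpha\ne0$ and a small constant $a_0>0$. Let $\Phi$ be uniform on the two densities $1+a\varphi_\alpha$ with $a\in\{a_0,\,a_0+c_3n^{-1/2}\}$. Both lie in $\mathcal I$ and are at least $1/2$. Their $n$-fold products have Kullback–Leibler divergence at most $2c_3^2$, while their values of $f_0$ differ by order $n^{-1/2}$. For small $c_3$, Le Cam's two-point argument gives risk at least $c/n$ for every predictor. ∎

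**Remark.** Suppose the sum in (1) is replaced by any commutative and associative merge with at most $2^{S'}$ states, such as coordinatewise maximum. In Lemma 4.5, take $t=m$ and replace telescoping by $mI(Z_1;T_m)\le H(T_m)$, which holds because the $Z_i$ are independent. No other step uses inverses. The lower bound becomes $c\,r(n,S')$ whenever $S'$ satisfies A.3. Other merges can therefore save at most a logarithmic factor in bits.

### 4.4 Pooling Versus Memory

The order of i.i.d. points carries no information about $P$. Even so, an update rule that depends on a point's position can use exponentially less memory than pooling. As with $\phi$ and $h$, we do not count the fixed description of the predictor.

**Proposition 4.7.** *If $s>1/2$, there is a randomized one-pass predictor with $O(\log n)$ bits of working memory whose risk for $f_0$ is $O(1/n)$, uniformly over $\mathcal I$.*

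*Proof.* Use the shells $J_0=M(1)$ and $J_i=M(2^i)\setminus M(2^{i-1})$, up to the first $i$ with $2^i\ge n^{1/(4s)}$. For shell $i$, run $\lceil cn(i+1)^22^{-4si}\rceil$ trials. Each trial has its own random signs $\varepsilon_\alpha$, drawn in advance. It averages $\sum_{\alpha\in J_i}\varepsilon_\alpha\varphi_\alpha$ over each of two fresh batches of $\lceil2^{(1+2s)i}\rceil$ points, and multiplies the two averages.

Let $\hat a'$ and $\hat a''$ be the empirical coefficient vectors of the batches on $J_i$. The product has mean $\sum_{\alpha\in J_i}a_\alpha(P)^2$. By (3), its second moment is at most $3\,\mathbb E\|\hat a'\|^2\,\mathbb E\|\hat a''\|^2\le C2^{-4si}$. Averaging within shells and summing over them thus estimates $\int p^2$ with bias $O(n^{-1/2})$ and variance $O(1/n)$.

For small $c$ and large $n$, the number of points used is at most
$$Ccn\sum_i(i+1)^22^{(1-2s)i}+Cn^{(1+2s)/(4s)}\le n.$$
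The state consists of a clock and three accumulators, for which $O(\log n)$-bit arithmetic adds error $O(1/n)$. Finally, $f_0$ is a Lipschitz function of $\int p^2$ on $[1,\infty)$, so we clip the estimate to this interval and apply that function. ∎

## 5 Conclusion

We have determined, up to constants, the accuracy that a first basis of size $S$ can retain in the model of [1]. A random multiscale sketch, followed by the original second stage, is optimal given enough training sets. Learning the first basis cannot improve its worst-case rate.

Two questions are not settled here. We make no optimality claim for the dependence on $N$ and $D$ in Theorem 4.1. Also, when $s\le1/4$, our results stop at $S=n^{4s-\eta}$. Around $S=n^{4s}$ the hard instance has as many cells as points, and Lemma 4.5 no longer applies.

## Appendix

### Proof of Bound (7)

This is the usual U-statistic calculation [12], arranged so that the densities need not be bounded. Let $\bar p$ and $\bar g$ be the projections of $p$ and $g$ onto the span of $\{\varphi_\alpha\}_{\alpha\in M}$. Let $U$ be the U-statistic of the points with kernel $\langle\vec\varphi(x),\vec\varphi(x')\rangle$. By (3),
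$$\|\delta\|^2-\frac{|M|}n=\Big(1-\frac1n\Big)U-\frac2n\sum_j\bar g(X_j)+\|\bar g\|_2^2.$$
The mean of this expression is $\|\bar p-\bar g\|_2^2-\|\bar p\|_2^2/n$. It differs from $\|p-g\|_2^2$ by at most $4Au_*^{-2s}+A/n$. By (6), its variance is at most
$$\frac Cn\int(\bar p^2+\bar g^2)\,p+\frac C{n^2}\iint\langle\vec\varphi(x),\vec\varphi(x')\rangle^2p(x)p(x')\,dx\,dx'.$$
We have $2p(x)p(x')\le p(x)^2+p(x')^2$ and $\int\langle\vec\varphi(x),\vec\varphi(x')\rangle^2dx'=|M|$. The double integral is therefore at most $A|M|\le Cn$.

For the single integral, use $\int\bar g^2p\le\sqrt A\,\|\bar g\|_4^2$. Split $\bar g$ into a piece $g^{(0)}$ with frequencies in $M(1)$ and pieces $g^{(i)}$ with frequencies in $M(2^i)\setminus M(2^{i-1})$. By (3), $\|g^{(i)}\|_2\le C2^{-si}$ and $\|g^{(i)}\|_\infty\le C2^{i/2}\|g^{(i)}\|_2$. Hence $\|g^{(i)}\|_4\le C2^{(1/4-s)i}$.

If $s>1/4$, summing gives $\|\bar g\|_4\le C$. If $s\le1/4$, then $S\le n$ implies $u_*\ge S$, so $u_L\le2u_*$. Using (4),
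$$\frac{\|\bar g\|_4^2}n\le\frac{Cu_*^{1/2-2s}\log^2n}n\le Cu_*^{-4s}\,\frac{u_*\log^2n}n\le Cu_*^{-4s}.$$
The same bounds hold for $\bar p$, which proves (7).

### Proof of Implication (10)

The bumps have disjoint supports, equal integrals and values in $[0,1]$. So $p_x$ is a density whenever $x\in\mathcal V$ and $\min_jx_j\ge-1$.

Let $a_\alpha$ be the coefficients of $p_x-1$, and fix an integer $d>\max_i\gamma_i$. Parseval's identity gives
$$\sum_\alpha a_\alpha^2=\|\beta\|_2^2\,Q(x),\qquad\sum_\alpha(2\pi|\alpha_i|)^{2d}a_\alpha^2=k_i^{2d}\,\|\partial_i^d\beta\|_2^2\,Q(x).$$
By Hölder's inequality, $\sum_\alpha|\alpha_i|^{2\gamma_i}a_\alpha^2\le Ck_i^{2\gamma_i}Q(x)\le Ck^{2s}Q(x)$. If $Q(x)\le c_1k^{-2s}$, it follows that $\sum_\alpha\kappa_\alpha^2a_\alpha^2\le Cc_1$ and $\|p_x\|_2^2\le1+c_1$. Since $A>1$, both are below $A$ when $c_1$ is small.
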